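# Kernel Learning with Adversarial Inputs: Exact Variable Selection and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear models, adversarial training against $\ell_\infty$ perturbations acts as a Lasso that needs no knowledge of the noise level. Its feature-space extension to kernels acts as ridge regression. We determine what the original, input-perturbed problem does for the polynomial kernel of degree $k$ with Gaussian inputs in dimension $d$. Above a radius of order $\sqrt{d^{k-1}/n}$, unpenalized $\ell_\infty$ adversarial training removes every irrelevant variable exactly, even with more parameters than samples. It learns polynomials in $s$ unknown variables from about $s\,d^{k-1}$ samples, without knowing $s$ or the noise level. Feature-perturbed training needs order $d^k$ samples with any kernel. We also prove that this gain cannot be improved: for $k\ge2$ and $s$ at least polylogarithmic, no norm on the inputs does better, however the radius and a ridge penalty are tuned. The bounds match up to logarithmic factors. The main tool is a randomized attack, built from Brownian motion, that cancels all spurious correlations in the sample at once.

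## 1 Introduction

Given data $(x_i,y_i)_{i\le n}$ and a reproducing kernel Hilbert space $\mathcal H$, adversarial training (Madry et al., 2018) solves

$$\min_{f\in\mathcal H}\ L(f),\qquad L(f)=\frac1n\sum_{i=1}^n\ell_i(f),\qquad \ell_i(f)=\max_{\Delta\in\varepsilon\Omega}\ell\big(y_i,f(x_i+\Delta)\big),\tag{1}$$

where $\Omega$ is the unit ball of a norm on $\mathbb R^d$. For linear predictors this problem is a well-understood regularizer. The $\ell_2$ attack resembles ridge regression, and the $\ell_\infty$ attack resembles the Lasso, with a radius that can be set without knowing the noise level (Ribeiro et al., 2023; Xie and Huo, 2024a).

Ribeiro et al. (2025) carry this theory to nonlinear models by letting the adversary move the feature vector within a ball of radius $\delta$ in $\mathcal H$. For the squared loss their problem is

$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(|y_i-f(x_i)|+\delta\|f\|_{\mathcal H}\big)^2.\tag{2}$$

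This extends the ridge half of the linear theory. It leaves open whether the Lasso half survives in a nonlinear model, and how much statistical power is lost when (1) is replaced by (2).

These questions are difficult because the inner maximum in (1) has no closed form. The adversary also controls only $nd$ numbers, through a nonlinear map, and an $\ell_\infty$ attack can be far too long in Euclidean norm to be linearized. We answer both questions for the polynomial kernel, working with the exact maximum.

**Table 1.** Sample complexity of learning degree-$k$ polynomials in $s$ of $d$ Gaussian variables, up to logarithms, for $k\ge2$ and $s$ at least polylogarithmic in $d$.

| Method | Samples | Result |
|---|---|---|
| Feature-perturbed, any kernel | at least $d^k$ | Proposition 1 |
| Input-perturbed, $\ell_p$ with $p\ge2$ | at least $s\,d^{k-1}(d/s)^{2/p}$ | Theorem 3 |
| Input-perturbed, any norm | at least $s\,d^{k-1}$ | Theorem 3 |
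| Input-perturbed, $\ell_\infty$ | at most $s\,d^{k-1}$ | Theorem 2 |

**Our contributions** are the following.

- **Exact variable selection.** With an $\ell_\infty$ attack, (1) has the same solutions as the problem from which all irrelevant variables have been deleted. This holds for any differentiable convex loss, under a balance condition on the residuals (Theorem 1).
- **A rate that no kernel method attains.** One default radius gives excess risk $\widetilde O(s\,d^{k-1}/n)$ for all sparsity and noise levels (Theorem 2). It is, up to logarithms, the smallest radius at which selection can be guaranteed (Proposition 3).
- **A matching lower bound for every norm.** No choice of norm, radius and ridge penalty saves more than a factor $d/s$, up to logarithms (Theorem 3). In particular, the logarithmic dependence on $d$ is special to linear models.

## 2 Background

**The polynomial kernel** $(1+\gamma x^\top x')^k$, with $\gamma>0$, generates the space $\mathcal H=\mathcal P_k$ of polynomials of degree at most $k$. Its dimension is of order $d^k$. If $f(x)=\sum_{j\le k}\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$, then $\|f\|_{\mathcal H}^2=\sum_j\|T_j\|_F^2/c_j$, where $c_j=\binom kj\gamma^j$. Problem (1) does not involve this norm.

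**Feature-perturbed training** obeys the representer theorem. For $\delta>0$, its solutions lie in the span of the $n$ kernel sections at the training inputs. The following known dimension argument therefore applies (Kamath et al., 2020; Hsu, 2021).

**Proposition 1.** Let $x\sim N(0,I_d)$. For any kernel and any estimator in the span of its $n$ sections, some target $f^*(x)=\prod_{j\in T}x_j$ with $|T|=k$ has expected excess risk at least $1-n/\binom dk$.

Indeed, these targets are orthonormal, and the span does not depend on the target. Their squared projections onto it sum to at most $n$.

## 3 Problem formulation

**Data.** The samples are i.i.d. and $x\sim N(0,I_d)$. There is an unknown set $S$ of $s\ge1$ *relevant* coordinates, meaning that $x_{S^c}$ is independent of $(x_S,y)$. We take $\mathcal H=\mathcal P_k$ and, except in Theorem 3, $\Omega=[-1,1]^d$.

**Notation.** We write $\|f\|^2=\mathbb Ef(x)^2$, $\|v\|_n^2=\frac1n\sum_iv_i^2$ and $\Lambda=\log(nd)$. The Euclidean norm is $|\cdot|$. The constants $c,C$ and the exponent $a$ depend only on $k$ and may differ between statements. We always assume that $d$ exceeds a constant depending on $k$.

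**The restricted problem** minimizes $L$ over $\mathcal P_k(S)$, the polynomials in $x_S$ alone. It is what one would solve if $S$ were known. Let $f_0$ be a solution, and let $u_i\in x_{i,S}+[-\varepsilon,\varepsilon]^S$ be worst-case points for $f_0$. Put $w_i=\ell'(y_i,f_0(u_i))$, the derivative being in the second argument. We call $f_0$ *$\kappa$-balanced* if, for every choice of worst-case points,

$$0<\max_iw_i^2\le\kappa\|w\|_n^2.\tag{3}$$

This prevents a few samples from carrying the whole gradient. It involves only the relevant coordinates and the labels.

## 4 Variable selection

### 4.1 Main result

**Theorem 1 (exact selection).** Let $k\ge1$ and $\kappa\ge1$, and let $\ell(y,\cdot)$ be convex and differentiable. Suppose that

$$(\kappa\Lambda)^a\sqrt{d^{k-1}/n}\ \le\ \varepsilon\ \le\ (\kappa\Lambda)^{-a}/\sqrt s.$$

With probability at least $1-(nd)^{-2}$ the following holds. If the restricted problem has a $\kappa$-balanced solution, then problem (1) and the restricted problem have the same solutions.

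Thus every monomial containing an irrelevant variable receives a coefficient of exactly zero. The labels may depend on $x_S$ in any way, so the model need not be well specified.

For the logistic loss, $|w_i|\le1$, and $|w_i|\ge1/2$ whenever the attack on sample $i$ succeeds. A solution with adversarial training error at least $\theta$ is therefore $(4/\theta)$-balanced. For regression, we verify balance in the proof of Theorem 2.

### 4.2 The attack

To prove Theorem 1 we need an attack under which no function of the irrelevant variables correlates with the weights $w_i$. This amounts to about $d^k$ nonlinear equations. We solve them on average by a random attack.

For a function $F$ on $\mathbb R^M$, let $F_t(z)=\mathbb EF(z+\sqrt{1-t}\,g)$ with $g$ standard Gaussian.

**Proposition 2 (cancellation).** Let $\mathcal F$ be a finite-dimensional space of functions that are square integrable for the standard Gaussian measure on $\mathbb R^M$. Let $(Z_t)_{t\le1}$ be a Brownian motion. Let $\Pi_t$ be predictable orthogonal projections whose ranges contain $\nabla F_t(Z_t)$ for all $F\in\mathcal F$. Then $Z=Z_1$ can be coupled with a standard Gaussian vector $X$ so that

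$$\mathbb E[F(Z)\mid X]=\mathbb EF(Z)\qquad\text{for all }F\in\mathcal F.$$

Moreover, the $j$-th coordinate of $Z-X$ is the final value of a continuous martingale, started at zero, with quadratic variation $2\int_0^1(\Pi_t)_{jj}\,dt$.

We regard $X$ as the observed data and $Z$ as the attacked data. The smallest admissible projections give $\mathbb E|Z-X|^2\le2\dim\mathcal F$. So $N$ arbitrary statistics of an $n\times d$ Gaussian matrix can be reset to their means by moving its entries by $\sqrt{2N/(nd)}$ in root mean square. For $N\approx d^k$, this is the radius in Theorem 1.

An $\ell_\infty$ attack needs every entry to move little, so we must bound the diagonal of $\Pi_t$, which depends on the attacked data. The construction makes this possible because the attacked data are themselves exactly Gaussian at every time.

## 5 Generalization bounds

From now on $\ell(y,t)=(y-t)^2$, and $y=f^*(x)+\sigma\xi$ with $f^*\in\mathcal P_k(S)$. The noise $\xi\sim N(0,1)$ is independent of $x$. We allow $\sigma=0$ and assume $\operatorname{Var}y>0$.

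### 5.1 Upper bound for the $\ell_\infty$ attack

**Theorem 2 (excess risk).** Let $k\ge1$ and $\Lambda^a\sqrt{d^{k-1}/n}\le\varepsilon\le\Lambda^{-a}/\sqrt s$. With probability at least $1-(nd)^{-1}$, every solution $\hat f$ of (1) depends only on $x_S$ and satisfies

$$\|\hat f-f^*\|^2\le C\,s\,\varepsilon^2\operatorname{Var}y.$$

In particular, if $n\ge\Lambda^{4a}s\,d^{k-1}$, the default radius $\varepsilon=\Lambda^a\sqrt{d^{k-1}/n}$ gives

$$\|\hat f-f^*\|^2\le C\Lambda^{2a}\,\frac{s\,d^{k-1}}{n}\operatorname{Var}y.$$

The default radius uses none of $\sigma$, $s$ and $f^*$. For $k=1$ we recover the Lasso rate up to logarithms. For $k=2$, sparse quadratics are learned from nearly linearly many samples, whereas (2) needs quadratically many. The next result shows that the radius cannot be much smaller.

**Proposition 3 (the radius is sharp).** Let $k\ge2$, $\|f^*\|\le\sigma$ and $\Lambda^as\,d^{k-1}\le n\le\Lambda^{-a}d^k$. If $0<\varepsilon\le\Lambda^{-a}\sqrt{d^{k-1}/n}$, then with probability at least $0.9$ every solution of (1) depends on an irrelevant variable.

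### 5.2 Lower bound for every norm

Proposition 1 does not apply to (1), whose solutions leave the span of the training inputs' kernel sections. A different argument shows that Theorem 2 is optimal among norm-bounded attacks.

**Theorem 3 (no norm does better).** Let $k\ge2$, $8k\le s\le d$ and

$$\Lambda^ad^{k-1}\le n\le\Lambda^{-a}s\,d^{k-1}.$$

For every norm on $\mathbb R^d$ there is $f^*\in\mathcal P_k$, with $\|f^*\|=1$ and depending on at most $s$ variables, for which the following holds when $\sigma=0$. With probability at least $0.9$, simultaneously for all $\varepsilon>0$ and $\lambda\ge0$, every minimizer $\hat f$ of $L(f)+\lambda\|f\|_{\mathcal H}^2$ satisfies

$$\|\hat f-f^*\|\ge1/32.$$

For the $\ell_p$ norm with $2\le p\le\infty$, the upper limit on $n$ can be raised to $\Lambda^{-a}s\,d^{k-1}(d/s)^{2/p}$.

Since one event covers all $\varepsilon$ and $\lambda$, the bound applies to cross-validation and to any other tuning rule.

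### 5.3 Additional analysis and comments

**Meaning of Table 1.** Sample complexity here is the smallest $n_0$ such that a method attains a small fixed error, with high probability, for every $n\ge n_0$. Theorem 3 bounds $n_0$ by proving failure on an interval just below it. It makes no claim for $n<\Lambda^ad^{k-1}$. For general norms the interval is nonempty only when $s\ge\Lambda^{2a}$.

**The cost of the relaxation.** Under $\ell_2$ attacks, both (1) and (2) need about $d^k$ samples. Under $\ell_\infty$ attacks, passing to (2) costs a factor $d/s$.

**Comparison with explicit sparsity.** For fixed $s$, best-subset least squares needs a number of samples only logarithmic in $d$. Adversarial training matches this, up to logarithms, for $k=1$. In higher degree it removes one power of $d$.

## 6 Related work

**Adversarial training in linear models.** Xu et al. (2010) explain the sparsity of the Lasso by observing that a feature which the adversary can make useless receives zero weight. Our proof starts from that principle and from the primal–dual witness method of Wainwright (2009). Ribeiro et al. (2023) and Xie and Huo (2024a) prove prediction bounds for $\ell_\infty$ adversarial training. Xie and Huo (2024b) study its asymptotic selection properties in generalized linear models. In all these works the predictor is linear in the perturbed input.

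**Nonlinear models.** Rosasco et al. (2013) select variables in an RKHS by explicitly penalizing empirical norms of partial derivatives. Yadav et al. (2026) approximate input-perturbed kernel training by a gradient penalty and derive a representer theorem with $n(d+1)$ terms. Hassani and Javanmard (2024) obtain precise asymptotics for random features under $\ell_2$ attacks. We know of no earlier proof of exact selection, or of matching sample complexity bounds, for the unrelaxed problem (1) in a high-dimensional nonlinear kernel model.

**The threshold $N\approx nd$.** Bubeck and Sellke (2021) show that Lipschitz interpolation of noisy data needs about $nd$ parameters. The same count governs our results, although we constrain the predictor only near the training points. The interpolant in our lower bound is a variant of the tensor construction of Bubeck et al. (2021).

**Techniques.** Blanchet et al. (2019) choose a Wasserstein radius just large enough to satisfy the optimality conditions, and derive its limit law. Proposition 2 is a nonasymptotic statement in that spirit. Gaussian walks in adaptively chosen subspaces are familiar from discrepancy theory (Lovett and Meka, 2015). Here the removed component is replaced by fresh noise, which preserves the Gaussian law.

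## 7 Conclusion and future work

For polynomial kernels, input-perturbed adversarial training selects variables exactly and without tuning. It improves on every kernel method by a factor $d/s$, and no other norm improves on this. Our results assume isotropic Gaussian inputs and fixed degree, and we have not optimized the logarithms. They concern exact solutions and do not provide a fast solver. A tractable relaxation that keeps the selection property is a natural next step. Another is to apply Proposition 2, which holds for arbitrary features, to spline and random feature models.

## References

- Blanchet, J., Kang, Y., Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*
- Bubeck, S., Li, Y., Nagaraj, D. (2021). A law of robustness for two-layers neural networks. *COLT*.
- Bubeck, S., Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
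- Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- de la Peña, V., Giné, E. (1999). *Decoupling*. Springer.
- Hassani, H., Javanmard, A. (2024). The curse of overparametrization in adversarial training. *Ann. Statist.*
- Hsu, D. (2021). Dimension lower bounds for linear approaches to function approximation. Note.
- Kamath, P., Montasser, O., Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Lovett, S., Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge.
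- Ribeiro, A. H., Zachariah, D., Bach, F., Schön, T. B. (2023). Regularization properties of adversarially-trained linear regression. *NeurIPS*.
- Ribeiro, A. H., Vävinggren, D., Zachariah, D., Schön, T. B., Bach, F. (2025). Kernel learning with adversarial features: numerical efficiency and adaptive regularization. *NeurIPS*. arXiv:2510.20883.
- Rosasco, L., Villa, S., Mosci, S., Santoro, M., Verri, A. (2013). Nonparametric sparsity and regularization. *JMLR*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inf. Theory*.
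- Xie, Y., Huo, X. (2024a). High-dimensional (group) adversarial training in linear regression. *NeurIPS*.
- Xie, Y., Huo, X. (2024b). Asymptotic behavior of adversarial training estimator under $\ell_\infty$-perturbation. arXiv:2401.15262.
- Xu, H., Caramanis, C., Mannor, S. (2010). Robust regression and Lasso. *IEEE Trans. Inf. Theory*.
- Yadav, R. K., Ghosh, T., Ahir, S., Pandit, P., Bhagoji, A. (2026). Adversarial robustness of kernel machines: a comprehensive analysis. arXiv:2611.07474.

## Appendix A: Tools

We use the following standard facts.

**(T1) Moment equivalence** (de la Peña and Giné, 1999, Section 3.2). Let $Q$ be a polynomial of degree at most $r$ in standard Gaussian variables, with values in a seminormed space. Then $(\mathbb E\|Q\|^p)^{1/p}\le C_rp^{r/2}\mathbb E\|Q\|$ for $p\ge1$. Hence $\|Q\|\le C_r\Lambda^r\mathbb E\|Q\|$ except with probability $e^{-10\Lambda^2}$.

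**(T2) Hermite expansion.** For $f\in\mathcal P_k$ let $\bar f=\mathbb E[f\mid x_S]\in\mathcal P_k(S)$. Then

$$\sum_j\|\partial_jf\|^2\le k\operatorname{Var}f,\qquad\sum_{j\notin S}\|\partial_jf\|^2\ge\|f-\bar f\|^2.$$

**(T3) Bernstein's and Markov's inequalities.** A univariate polynomial $q$ of degree at most $k$ that is bounded by 1 on $[-1,1]$ has $|q'(0)|\le k$, and $|q'|\le k^2$ on $[-1,1]$. For the squared loss this gives

$$\varepsilon\max_{\Delta\in\Omega}\langle\nabla f(x_i),\Delta\rangle\le k\sqrt{\ell_i(f)}.\tag{S.1}$$

**(T4) Comparison principles.** The expectation of a convex function of independent symmetric variables does not increase when they are multiplied by numbers in $[-1,1]$. It does not decrease when random signs are replaced by $N(0,\pi/2)$ variables. For centered Gaussian vectors it is monotone in the covariance.

**(T5) Chevet's inequality** (Vershynin, 2018, Theorem 8.7.1). Let $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$ and $\operatorname{rad}T=\sup_{v\in T}|v|$. For a standard Gaussian matrix $X$ and bounded sets $T,B$,

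$$\mathbb E\sup_{v\in T,\,b\in B}b^\top Xv\le C\big(\omega(T)\operatorname{rad}B+\omega(B)\operatorname{rad}T\big).$$

**Lemma 1.** Let $V$ be an $M$-dimensional space of polynomials of degree at most $k$, evaluated at $n$ standard Gaussian points. Let $0<\theta<1$ and $n\ge\theta^{-2}M\Lambda^C$. With probability at least $1-e^{-5\Lambda^2}$, every $q\in V$ satisfies:

- (a) $\frac12\|q\|^2\le\|q\|_n^2\le2\|q\|^2$;
- (b) $|q(x_i)|\ge c\theta^k\|q\|$ for all but $\theta n$ indices.

*Proof.* Let $\phi$ be the vector of an orthonormal basis of $V$. By (T1), $|\phi(x)|^2\le C\Lambda^{2k}M$ except with probability $e^{-10\Lambda^2}$. By Cauchy–Schwarz and (T1), truncating to this event changes $\mathbb E\phi\phi^\top$ by at most $Ce^{-5\Lambda^2}$ in operator norm. The matrix Chernoff bound (Tropp, 2012) gives (a).

For (b), Carbery and Wright (2001) give $\mathbb P(|q|<t\|q\|)\le Ct^{1/k}$, which is at most $\theta/2$ for $t=c\theta^k$. The sets $\{|q|<1\}$, $q\in V$, have VC dimension $O(M)$. Their empirical frequencies are therefore uniformly within $C\sqrt{(M+\Lambda^2)/n}\le\theta/2$ of their probabilities. ∎

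Put $\rho=\varepsilon\sqrt s$ and suppose $\rho\le1$. If $\Delta_i$ is supported on $S$ and $|\Delta_i|_\infty\le\varepsilon$, Taylor's formula gives $|q(x_i+\Delta_i)-q(x_i)|\le\rho\sum_{r=1}^k\|\nabla^rq(x_i)\|_F$. When (a) holds for $\mathcal P_{k-1}$, (T2) then yields

$$\big\|\big(q(x_i+\Delta_i)-q(x_i)\big)_i\big\|_n\le C\rho\sqrt{\operatorname{Var}q}\qquad\text{for all }q\in\mathcal P_k.\tag{S.2}$$

## Appendix B: Variable selection

### B.1 Proof of Proposition 2

Let $W$ be an independent Brownian motion and define

$$B_t=\int_0^t(I-\Pi_r)\,dZ_r+\int_0^t\Pi_r\,dW_r,\qquad X=B_1.$$

By Lévy's characterization $B$ is a Brownian motion, so $X$ is standard Gaussian. Itô's formula gives $F(Z)-\mathbb EF(Z)=\int_0^1\langle\nabla F_t(Z_t),dZ_t\rangle$. Likewise, every square-integrable function of $X$ is a constant plus $\int_0^1\langle H_t,dB_t\rangle$ for some predictable $H$. The covariance of these two integrals is

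$$\mathbb E\int_0^1\langle(I-\Pi_t)\nabla F_t(Z_t),H_t\rangle\,dt=0.$$

This proves the identity for the conditional expectation. Finally, $Z-X=\int_0^1\Pi_t(dZ_t-dW_t)$, and $\Pi_t^2=\Pi_t$ gives the quadratic variation. ∎

### B.2 Proof of Theorem 1

The assumptions imply $n\ge(\kappa\Lambda)^{4a}s\,d^{k-1}$, $\rho\le(\kappa\Lambda)^{-a}$ and $\varepsilon\ge n^{-1/2}$.

**Step 1: good designs.** Set $\theta=1/(4\kappa)$. Let $\mathcal G$ be the set of $n\times d$ matrices whose entries are bounded by $4\Lambda$ and whose rows satisfy (a) and (b) of Lemma 1 for $\mathcal P_{k-1}$. A Gaussian matrix lies outside $\mathcal G$ with probability at most $2e^{-5\Lambda^2}$.

Take a matrix in $\mathcal G$ and any $w$ satisfying (3). Let $z_i$ be its rows after arbitrary changes of size at most $\varepsilon$ in the coordinates in $S$. At least $2\theta n$ indices have $w_i^2\ge\|w\|_n^2/2$. For each $q\in\mathcal P_{k-1}$, at least $\theta n$ of these also satisfy (b). By (S.2), the changes alter $\|(w_iq(x_i))_i\|_n$ by at most $C\sqrt\kappa\,\rho\|w\|_n\|q\|$. For $a$ large enough, it follows that

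$$\|(w_iq(z_i))_i\|_n^2\ge c\kappa^{-2k-1}\|w\|_n^2\|q\|^2\qquad(q\in\mathcal P_{k-1}).\tag{S.3}$$

Expanding $q$ in the Hermite basis gives $q(z_i)^2\le C\Lambda^{2k}d^{k-1}\|q\|^2$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(w_iq(z_i))_i:q\in\mathcal P_{k-1}\}$. Since $P_{ii}$ is the maximum of $v_i^2/|v|^2$ over its range,

$$\max_iP_{ii}\le\beta:=C\kappa^{2k+2}\Lambda^{2k}d^{k-1}/n,\qquad\frac1n\le\beta\le\frac{\varepsilon^2}{128\Lambda^2}.\tag{S.4}$$

From now on, condition on the relevant columns and the labels. By Markov's inequality, outside an event of probability $2e^{-\Lambda^2}$, completing the relevant columns with fresh Gaussian columns gives a matrix in $\mathcal G$ with probability at least $1-e^{-4\Lambda^2}$. Assume this, and let $f_0$ be a $\kappa$-balanced restricted solution. The matrix $X$ of irrelevant columns is still standard Gaussian.

**Step 2: reduction.** By Danskin's theorem, the subdifferential of $\ell_i$ at $f_0$ is the convex hull of the gradients at worst-case points. Optimality of $f_0$ therefore provides random worst-case points $u=(u_i)$, independent of $X$, whose weights satisfy

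$$\mathbb E_u\sum_iw_i\,g(u_i)=0\qquad\text{for all }g\in\mathcal P_k(S).$$

Let $f\in\mathcal P_k$ and $h=f-\bar f$. Convexity of the loss, together with this identity for $g=\bar f-f_0$, gives

$$nL(f)\ge nL(f_0)+D(h),\qquad D(h)=\mathbb E_u\sum_i\max_{|\Delta|_\infty\le\varepsilon}w_i\,h(u_i,X_i+\Delta).$$

It suffices to show that, for most $X$, we have $D(h)>0$ whenever $\bar h=0$ and $\|h\|=1$.

**Step 3: the attack.** Given $u$, apply Proposition 2 on $\mathbb R^{n\times S^c}$ to the functions $F(z)=\sum_iw_ih(u_i,z_i)$ with $\bar h=0$. They have mean zero. Let $\Pi_t$ act on each column as the projection $P_t$ onto

$$\{(w_i\,q(u_i,Z_{t,i}))_i:q\in\mathcal P_{k-1}\}.$$

This choice is admissible, because Gaussian smoothing preserves $\mathcal P_k$ and differentiation maps it into $\mathcal P_{k-1}$. The resulting matrix $X$ is standard Gaussian for every $u$. It is thus independent of $u$, and we may identify it with the irrelevant columns. Almost surely, for all such $h$,

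$$D(h)=\mathbb E\Big[\sum_i\Gamma_i\,\Big|\,X\Big],\qquad\Gamma_i=\max_{|\Delta|_\infty\le\varepsilon}w_ih(u_i,X_i+\Delta)-w_ih(u_i,Z_i).\tag{S.5}$$

**Step 4: the attack stays in the box.** Fix $u$. The space $\mathcal P_{k-1}$ is invariant under dilation of the irrelevant coordinates, and $Z_t/\sqrt t$ is standard Gaussian. For each $t>0$, the projection $P_t$ therefore satisfies (S.4) except with probability $e^{-4\Lambda^2}$. By Fubini's theorem and Markov's inequality, the set of times at which it fails has measure at most $\beta$, except with probability $ne^{-4\Lambda^2}$.

Since $(P_t)_{ii}\le1$ always, every entry of $Z-X$ then has quadratic variation at most $4\beta$. The probability that a continuous martingale exceeds $\varepsilon/2$ in absolute value with such a variation is at most $2e^{-\varepsilon^2/(32\beta)}\le2e^{-4\Lambda^2}$.

Let $\mathcal A$ be the event that $|Z-X|_\infty\le\varepsilon/2$ and that $Z$ completes the relevant columns to a matrix in $\mathcal G$. A union bound gives $\mathbb P(\mathcal A^c\mid u)\le e^{-3\Lambda^2}$. By Cauchy–Schwarz, $\mathbb E[(1+|Z|_\infty)^k1_{\mathcal A^c}\mid u]\le e^{-\Lambda^2}$. Hence, for $X$ outside a set of probability $2e^{-\Lambda^2/2}$, we have $|X|_\infty\le4\Lambda$ and

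$$\mathbb E\big[\|w\|_n(1+|Z|_\infty)^k1_{\mathcal A^c}\mid X\big]\le e^{-\Lambda^2/2}\,\mathbb E_u\|w\|_n.\tag{S.6}$$

This exceptional set does not depend on $h$.

**Step 5: strict positivity.** On $\mathcal A$, each $Z_i$ is a feasible attack, so all $\Gamma_i\ge0$. By (T2), some $j\notin S$ has $\|\partial_jh\|^2\ge1/d$. By (S.3), some $i$ then has

$$|w_i\,\partial_jh(u_i,Z_i)|\ge(nd)^{-C_1}\|w\|_n.$$

Enlarging $C_1\ge1$ if needed, $|w_i\partial_j^2h|\le(nd)^{C_1}\|w\|_n$ within distance 1 of that point. Move its $j$-th coordinate by $(nd)^{-2C_1}\le\varepsilon/2$ in the favorable direction. The new point is feasible, so $\sum_i\Gamma_i\ge(nd)^{-C}\|w\|_n$ on $\mathcal A$.

Off $\mathcal A$, the Hermite expansion gives $|\sum_i\Gamma_i|\le(nd)^C\|w\|_n(1+|Z|_\infty)^k$. Since $u$ is independent of $X$, (S.5) and (S.6) yield

$$D(h)\ge\Big[(nd)^{-C}\big(1-e^{-\Lambda^2/2}\big)-(nd)^Ce^{-\Lambda^2/2}\Big]\mathbb E_u\|w\|_n>0.$$

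The excluded events have total probability less than $(nd)^{-2}$. ∎

## Appendix C: Generalization bounds

### C.1 Proof of Theorem 2

We have $n\ge\Lambda^{4a}s\,d^{k-1}\ge\Lambda^{4a}s^k$. Apply Lemma 1 with $\theta=1/2$ to $\mathcal P_{k-1}$ and to $\mathcal P_k(S)+\mathbb R\xi$, on the full sample and on each leave-one-out sample. Minimizers exist because each $\ell_i$ is coercive on $\mathcal P_k$.

**Balance.** For $f\in\mathcal P_k(S)$ define

$$\Psi(f)=\sigma+\|f-f^*\|+\varepsilon\sum_{j\in S}\|\partial_jf\|.$$

On any of these samples, $\Psi(f)^2$ is at most $C$ times the average adversarial loss. For the first two terms this is (a) applied to $y-f(x)$. For the last, (b) bounds $\|\partial_jf\|$ by $C$ times the average of $|\partial_jf(x_i)|$, and we then use (S.1).

Conversely, fix $f$ independent of sample $i$. Taylor's formula and the inequality $\sum_{j\in S}\|\partial_jq\|\le\sqrt{ks}\,\|q\|$ give

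$$\mathbb E\sqrt{\ell_i(f)}\le\sigma+\|f-f^*\|+\sum_{r=1}^k\varepsilon^r\sum_{j_1,\dots,j_r\in S}\|\partial_{j_1}\cdots\partial_{j_r}f\|\le C\Psi(f).$$

The quantity $\sqrt{\ell_i(f)}$ is a norm of a vector-valued polynomial in $(x_i,\xi_i)$. By (T1), $\ell_i(f)\le C\Lambda^{2k}\Psi(f)^2$ except with probability $e^{-10\Lambda^2}$.

Let $f_0$ solve the restricted problem, and let $f_{-i}$ be its minimum-norm solution without sample $i$. Adding their two optimality inequalities gives $\ell_i(f_0)\le\ell_i(f_{-i})$. Therefore, for all $i$,

$$\ell_i(f_0)\le C\Lambda^{2k}\Psi(f_{-i})^2\le\frac{C\Lambda^{2k}}{n}\sum_{l\ne i}\ell_l(f_{-i})\le C\Lambda^{2k}L(f_0).$$

Also $L(f_0)\ge c\Psi(f_0)^2>0$, because $\operatorname{Var}y>0$. As $w_i^2=4\ell_i(f_0)$, the solution $f_0$ is $\Lambda^{2k+1}$-balanced. For $a$ large enough, Theorem 1 shows that every solution $\hat f$ lies in $\mathcal P_k(S)$.

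**Risk.** Let $h=\hat f-f^*$. Let $z_i$ be worst-case points for $f^*$ that differ from $x_i$ only on $S$, and put $r_i=y_i-f^*(z_i)$. Then

$$\|r\|_n^2=L(f^*)\ge L(\hat f)\ge\|(r_i-h(z_i))_i\|_n^2,$$

so $\|(h(z_i))_i\|_n^2\le\frac2n\sum_ir_ih(z_i)$.

Write $r_i=\sigma\xi_i+b_i$ and $h(z_i)=h(x_i)+e_i$. By (S.2), $\|b\|_n\le C\rho\sqrt{\operatorname{Var}f^*}$ and $\|e\|_n\le C\rho\|h\|$. Thus $\|(h(z_i))_i\|_n$ lies between $\frac12\|h\|$ and $2\|h\|$. Applying (T1) to $\frac1n\sum_i\xi_i\phi(x_i)$, where $\phi$ is an orthonormal basis of $\mathcal P_k(S)$, gives

$$\Big|\frac1n\sum_i\xi_ih(x_i)\Big|\le C\Lambda^{k+1}\sqrt{s^k/n}\,\|h\|\le\rho\|h\|.$$

Together with $\|\xi\|_n\le2$, these bounds give $\frac14\|h\|^2\le C\rho(\sigma+\sqrt{\operatorname{Var}f^*})\|h\|$. ∎

### C.2 A robust interpolant

Both negative results rest on an interpolant that uses only irrelevant directions.

**Lemma 2.** Let $k\ge2$ and $d^{k-1}\le n\le\Lambda^{-C}d^k$. Let $E$ be a subspace of dimension at least $d/4$ with $\operatorname{rad}(P_E\Omega)\le100\sqrt{kd}$, and put $\omega=\omega(P_E\Omega)$. Suppose the labels are independent of $(P_Ex_i)_i$. With probability at least $0.97$ there is a homogeneous polynomial $u$ of degree $k$ such that $\|u\|^2\le Cn|y|_\infty^2/d^k$ and, for all $\varepsilon\le1$,

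$$\sqrt{L(u)}\le\Lambda^C|y|_\infty\,\varepsilon\,\frac\omega d\sqrt{\frac n{d^{k-1}}}.$$

*Proof.* Fix the labels. Choose orthogonal subspaces $E_1,\dots,E_k\subset E$ of dimension $r=\lfloor d/(4k)\rfloor$. Write $x^b=P_{E_b}x$, $\Omega_b=P_{E_b}\Omega$ and $N=r^k$. Each $\Omega_b$ has width at most $\omega\le Cd$. Define

$$u_\alpha(x)=\sum_l\alpha_l\prod_{b=1}^k\langle x_l^b,x^b\rangle,\qquad G_{il}=\prod_{b=1}^k\langle x_i^b,x_l^b\rangle.$$

**Interpolation.** We use Theorem 5.62 of Vershynin (2012). If $A$ is an $N\times n$ matrix, $N\ge n$, with independent isotropic columns of length $\sqrt N$, then

$$\mathbb E\|A^\top A/N-I\|_{\rm op}\le C\sqrt{\frac{m\log n}N},\qquad m=\frac1N\mathbb E\max_i\sum_{l\ne i}\langle A_i,A_l\rangle^2.$$

For $A_l=\bigotimes_b\sqrt r\,x_l^b/|x_l^b|$ we have $m\le Cn\Lambda^k$. The lengths $|x_l^b|$ concentrate around $\sqrt r$. Hence $G\succeq(N/8)I$ with probability at least $0.99$. On this event, $u=u_{G^{-1}y}$ interpolates the labels, and $\|u\|^2=y^\top G^{-1}y\le8|y|^2/N$.

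**Reduction to Gaussian coefficients.** Define the seminorms

$$o_i(u)=\sup_{\Delta^b\in\Omega_b}\Big|u\Big(x_i+\sum_b\Delta^b\Big)-u(x_i)\Big|,\qquad[u]=\|(o_i(u))_i\|_n.$$

Multiply each $x_l^1$ by an independent sign $\zeta_l$. This preserves the law of the design, the spectrum of $G$, and the seminorm $[\cdot]$ on functions linear in each block. It changes $u$ into the interpolant of the labels $\zeta_ly_l$ on the original design. We may therefore give the labels random signs. By (T4), on the event above,

$$\mathbb E_\zeta[u]\le C|y|_\infty\,\mathbb E_g[u_{G^{-1}g}]\le C|y|_\infty N^{-1}\,\mathbb E_g[u_g].$$

By (T1), $\mathbb E[u_g]\le C\,\mathbb Eo_1(u_g)$. The term $l=1$ contributes at most $(r+\omega)^k-r^k\le C\omega d^{k-1}$ to the last expectation.

**The remaining terms.** Condition on $x_1$. The sets $T_b=x_1^b+\Omega_b$ have radius at most $R_1=|x_1|+100\sqrt{kd}$ and width at most $\omega\le R_1\sqrt d$. Put

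$$W_j=\mathbb E\sup_{v_b\in T_b}\sum_{l\ge2}g_l\prod_{b\le j}\langle x_l^b,v_b\rangle.$$

By symmetry, the terms $l\ge2$ contribute at most $2W_k$. Clearly $W_1\le\omega\sqrt n$.

For $j\ge2$, apply (T5) to block $j$ with $B=\{(g_l\prod_{b<j}\langle x_l^b,v_b\rangle)_l:v_b\in T_b\}$. By (T4), $\mathbb E\omega(B)\le C\sqrt\Lambda\,W_{j-1}$. To bound $\operatorname{rad}B$, let $p=2(j-1)$. Since $\sqrt d\le n^{1/p}$, another use of (T5) gives

$$\mathbb E\sup_{v\in T_b}\Big(\sum_{l\ge2}|\langle x_l^b,v\rangle|^p\Big)^{1/p}\le C(\omega+R_1n^{1/p})\le CR_1n^{1/p}.$$

Hölder's inequality and the independence of the blocks give $\mathbb E\operatorname{rad}B\le C\sqrt{\Lambda n}\,R_1^{j-1}$. Thus

$$W_j\le C\sqrt\Lambda\,\big(\omega\sqrt n\,R_1^{j-1}+R_1W_{j-1}\big),$$

and by induction $W_k\le\Lambda^C\omega\sqrt n\,R_1^{k-1}$.

Averaging over $x_1$ and using $n\ge d^{k-1}$, we get $\mathbb E[u_g]\le\Lambda^C\omega\sqrt{n\,d^{k-1}}$. Markov's inequality now bounds $[u]$. Finally, $u$ interpolates the labels, so (T3) gives $\sqrt{L(u)}\le k^2\varepsilon[u]$ for all $\varepsilon\le1$. ∎

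### C.3 Proof of Proposition 3

Apply Lemma 2 with $\Omega=[-1,1]^d$ and $E=\{x:x_S=0\}$. Here $\omega\le d$, and $|y|_\infty\le C\Lambda^k\sigma$ by (T1). For $a$ large enough, $L(u)\le\sigma^2/4$. On the other hand, Lemma 1(a) gives $L(f)\ge\|y-f\|_n^2\ge\sigma^2/2$ for all $f\in\mathcal P_k(S)$. ∎

### C.4 Proof of Theorem 3

Write $\|\cdot\|_\Omega$ for the norm and $\|\cdot\|_{\Omega^*}$ for its dual. Put $r=\lceil d/8\rceil$ and $R=64\sqrt{kd}$.

**Step 1: geometry of the norm.** For a probability measure $\mu$ on $\Omega$, let $\Sigma_\mu=\int\Delta\Delta^\top d\mu$, with eigenvalues $\lambda_j$ in decreasing order. The minimax theorem gives

$$\min_{\substack{0\preceq M\preceq I\\\operatorname{tr}(I-M)\le r}}\ \max_{\Delta\in\Omega}\Delta^\top M\Delta=\max_\mu\sum_{j>r}\lambda_j(\Sigma_\mu).$$

The theorem covers all radii, so we may rescale $\Omega$ to make this positive value equal to $R^2$. The optimal $\mu$ then satisfies $\Sigma_\mu\succeq(R^2/d)P_{F_1}$ for some $r$-dimensional subspace $F_1$. The optimal $M$ has at most $2r$ eigenvalues below $1/2$. Hence there is a subspace $E_0$ of codimension at most $2r$ with $\operatorname{rad}(P_{E_0}\Omega)\le\sqrt2R$.

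By the theorem of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2–3), there is a positive definite $A$ with

$$\mathbb E\|Ag\|_\Omega\cdot\mathbb E\|A^{-1}g\|_{\Omega^*}\le Cd\log d.$$

Let $F_2$ be spanned by the top $r$ eigenvectors of $A$, and let $t$ be the $r$-th eigenvalue. Then $t^2P_{F_2}\preceq A^2$ and $P_{F_2^\perp}\preceq t^2A^{-2}$. By (T4), every subspace $E\subset F_2^\perp$ satisfies

$$\mathbb E\|P_{F_2}g\|_\Omega\cdot\omega(P_E\Omega)\le Cd\log d.\tag{S.7}$$

**Step 2: the target.** Let $m=2\lfloor s/(8k)\rfloor$. Choose $S$ of size $km\le d/4$ that contains the indices of the $km/2$ largest diagonal entries of each of $P_{F_1}$ and $P_{F_2}$. Split $S$ into sets $T_1,\dots,T_m$ of size $k$, and define

$$f^*(x)=\frac1{\sqrt m}\sum_{l=1}^m\prod_{j\in T_l}x_j,\qquad I_F(f)=\mathbb E\langle\nabla f,P_F\nabla f^*\rangle.$$

The derivatives $\partial_jf^*$, $j\in S$, are orthogonal with squared norm $1/m$. For $F\in\{F_1,F_2\}$ we thus have $I_F(f^*)=\frac1m\sum_{j\in S}(P_F)_{jj}\ge k/16$. By (T2), $|I_F(f)|\le k\|f\|$ for all $f\in\mathcal P_k$. It suffices to prove $|I_F(\hat f)|\le k/32$ for one of the two subspaces.

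Let $\mathcal E$ be the event that Lemma 1(a) holds for $\mathcal P_{k-1}$ on the full sample and on all leave-one-out samples. With probability at least $0.99$, the event $\mathcal E$ holds, $\|y\|_n^2\le2$ and $|y|_\infty\le C\Lambda^k$.

**Step 3: radii $\varepsilon\ge1$.** Comparison with the zero function gives $L(\hat f)\le2$. Square the bound $|\langle\nabla\hat f(x_i),\Delta\rangle|\le k\sqrt{\ell_i(\hat f)}$ from (S.1), integrate against $\mu$ and average over $i$. On $\mathcal E$ this gives $\mathbb E|P_{F_1}\nabla\hat f|^2\le4k^2d/R^2$. Therefore

$$|I_{F_1}(\hat f)|\le2k^{3/2}\sqrt d/R=k/32.$$

**Step 4: expressing $I_{F_2}$ on the sample.** Let $\widehat\Sigma$ be the empirical second-moment operator on $\mathcal P_{k-1}$. On $\mathcal E$, define $q_j=\widehat\Sigma^{-1}\partial_jf^*$ and $V_i=\sum_{j\in S}q_j(x_i)e_j$. Off $\mathcal E$, set $V_i=0$. On $\mathcal E$, for every $f\in\mathcal P_k$,

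$$I_{F_2}(f)=\frac1n\sum_i\langle\nabla f(x_i),P_{F_2}V_i\rangle.$$

Let $\widehat\Sigma_{-i}$ be $\widehat\Sigma$ with the $i$-th term omitted. The Sherman–Morrison formula gives $|q_j(x_i)|\le|(\widehat\Sigma_{-i}^{-1}\partial_jf^*)(x_i)|$. The polynomial on the right is independent of $x_i$, and has norm at most $4/\sqrt m$ when $\widehat\Sigma_{-i}\succeq I/4$. Hence (T1) gives $\mathbb E|V_i|_\infty^2\le\Lambda^C/s$.

Split $V_i=\sum_{b\le k}V_i^b$, where $V_i^b$ keeps the $b$-th coordinate of each $T_l$. Flip the sign of the data column of a different element of $T_l$, which exists because $k\ge2$. This preserves $\mathcal E$ and the law of the inputs. It flips the $l$-th retained coordinate of $V_i^b$ and fixes the others. So the law of $V_i^b$ is invariant under coordinatewise sign changes.

Let $\zeta_S$ be a vector of random signs on $S$. By (T4),

$$\mathbb E\|P_{F_2}V_i\|_\Omega^2\le\frac{\Lambda^C\tau^2}s,\qquad\tau^2=\mathbb E\|P_{F_2}\zeta_S\|_\Omega^2.$$

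Markov's inequality, Cauchy–Schwarz and (S.1) now show that, with probability at least $0.98$,

$$|I_{F_2}(f)|\le\frac{\Lambda^C\tau}{\varepsilon\sqrt s}\sqrt{L(f)}\qquad\text{for all }f\in\mathcal P_k\text{ and }\varepsilon>0.\tag{S.8}$$

**Step 5: radii $\varepsilon\le1$.** The subspace $E=E_0\cap F_2^\perp\cap\{x_S=0\}$ has dimension at least $d-3r-d/4\ge d/4$. The labels are independent of the projections of the inputs onto $E$. Let $u$ be given by Lemma 2. Since $\hat f$ minimizes the penalized objective, either $L(\hat f)\le L(u)$ or $\|\hat f\|_{\mathcal H}\le\|u\|_{\mathcal H}$.

In the first case, (S.8) and Lemma 2 give

$$|I_{F_2}(\hat f)|\le\Lambda^C\,\frac{\tau\omega}d\sqrt{\frac n{s\,d^{k-1}}}.\tag{S.9}$$

By (T4) and (T1), $\tau\le C\,\mathbb E\|P_{F_2}g\|_\Omega$. Thus (S.7) gives $\tau\omega\le Cd\log d$, and (S.9) is at most $k/32$ for $a$ large enough.

In the second case, $u$ is homogeneous of degree $k$, so the top tensor of $\hat f$ has Frobenius norm at most that of $u$. The degree-$k$ Hermite component of a polynomial in $\mathcal P_k$ has $L^2$ norm $\sqrt{k!}$ times this Frobenius norm, and $I_{F_2}$ depends only on that component. Hence

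$$|I_{F_2}(\hat f)|\le k\|u\|\le\Lambda^C\sqrt{n/d^k}\le k/32.$$

None of the events used depends on $\varepsilon$ or $\lambda$. Their intersection has probability at least $0.9$.

**The $\ell_p$ norms.** Take $\Omega$ to be the $\ell_p$ ball of radius $64\sqrt k\,d^{1/p}$. It has Euclidean radius $R$. It contains the vertices of $64\sqrt k\,[-1,1]^d$, whose uniform measure has $\Sigma_\mu=(R^2/d)I$. Steps 2–5 therefore apply with $F_1=F_2=\mathbb R^d$ and $E=\{x_S=0\}$. Now $\omega\le Cd$ and $\tau\le(s/d)^{1/p}$. So (S.9) is at most $k/32$ whenever $n\le\Lambda^{-a}s\,d^{k-1}(d/s)^{2/p}$. This limit is at most $\Lambda^{-a}d^k$, as Lemma 2 and the second case require. ∎
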